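\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{The number of Gaussian coordinates needed\\ to represent inverse sampling}
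\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse sampling, objects are drawn from a population with $d+1$ categories until $n$ of them fall in the last one. The counts have a multivariate inverse hypergeometric law, or a negative multinomial law if the population is infinite. This paper determines when the resulting experiment is asymptotically equivalent, in Le Cam's sense, to a Gaussian shift, that is, to $D$ independent unit-variance normal variables whose means are arbitrary functions of the parameter. Suppose that $d\geq 2$ and $D$ are fixed, the first $d$ proportions are bounded below, the last one is at least $\varepsilon_n$, and the sampling fraction stays away from one. Then such a shift exists if and only if
\[
n^{D-d}\,\varepsilon_n^{\,d-1}\,\{\log(1/\varepsilon_n)\}^{2D}\to\infty .
\]
In particular, $d$ coordinates never suffice. If $\varepsilon_n$ has order $n^{-\beta}$, the least number of coordinates is $d+\max\{1,\lceil (d-1)\beta\rceil\}$, and for every smaller $D>d$ the distance to the best Gaussian shift tends to exactly $1/2$. The main tool is a nearly isometric embedding of large hyperbolic regions into Euclidean space whose thickness has the optimal order in every codimension.

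\medskip
\noindent\emph{Keywords:} comparison of experiments, deficiency, Gaussian shift, multivariate inverse hypergeometric distribution, Nash--Kuiper theorem, negative multinomial distribution, variance stabilization

\noindent\emph{2020 MSC:} Primary: 62B15; Secondary: 53C42, 62B11, 62E20, 62H10
\end{abstract}

\section{Introduction}\label{sec:intro}

Inverse sampling is the design in which objects are drawn from a population until a prescribed number $n$ of them, called failures, have been found in one distinguished category. If there are $d$ other categories, their counts follow the multivariate inverse hypergeometric (MIH) distribution of Steyn \cite{Steyn}, or the negative multinomial (NM) distribution when the population is infinite. Haldane \cite{Haldane} proposed the design for situations in which the proportion $q$ of failures is small and of unknown magnitude. It is used, for example, for pollen counts \cite{Mosimann} and in clinical trials that stop after a set number of events in the control arm \cite{CH}.

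A standard aim of Le Cam's theory is to replace an experiment by a Gaussian shift, in which the noise does not depend on the parameter. Risk bounds then transfer between the two experiments for all bounded losses at once. Nussbaum \cite{Nussbaum} achieved this for density estimation, and Carter \cite{Carter} for multinomial sampling, by taking square roots. For inverse sampling, Genest and Ouimet \cite{GO} compared the NM experiment with a heteroscedastic normal one. Ouimet \cite{Ouimet} treated the MIH experiment, with $q$ bounded below and a population of size $N\geq n^3/d$. The last result of \cite{Ouimet} asserts that the MIH experiment is then close to a particular Gaussian shift with $d$ coordinates. Two questions follow. Is inverse sampling really equivalent to a Gaussian shift, including when failures are rare? If so, how many coordinates does the shift need?

Both questions are answered here by a necessary and sufficient condition, see Theorem~\ref{thm:main}. For $d\geq 2$, no shift with $d$ coordinates works, so the assertion just quoted has to be corrected (Remark~\ref{rem:source}). One additional coordinate is enough when $q$ is bounded below. When $q$ may be as small as $n^{-\beta}$, exactly $\lceil (d-1)\beta\rceil$ additional coordinates are needed. Thus a model with two parameters, which is uniformly close to a two-dimensional Gaussian shift on every local neighborhood, can require arbitrarily many Gaussian coordinates globally.

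The cause is geometric. Oller and Cuadras \cite{OC} showed that the Fisher metric of the NM model is hyperbolic. Holland \cite{Holland} showed that smooth covariance stabilizing reparametrizations need not exist. The lower bounds below are stronger in kind, since they allow all randomizations and all mean functions, however irregular and however dependent on $n$. Gaussian approximation without a constraint on the dimension, and the method of gluing local approximations, are due to Le Cam \cite{LeCam85,LeCam86}. His method reduces the problem to finding a nearly isometric embedding of the parameter space in $\R^D$ whose distinct sheets are much more than $n^{-1/2}$ apart. The theorem of Nash \cite{Nash} and Kuiper \cite{Kuiper} gives isometric embeddings in codimension one, but does not control this separation. Gromov and Guth \cite{GG}, following Kolmogorov and Barzdin, obtained thick embeddings of $d$-dimensional complexes for $D\geq 2d+1$, with no isometry requirement, and they also describe the folding of a flat slab into a ball. The main new ingredient here is Proposition~\ref{prop:thick}. It folds a hyperbolic region with a separation that matches the volume bound up to a constant, for every $D>d$. The last step of its proof is the Nash--Kuiper corrugation, in the form given in \cite{CDS}.

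The paper is organized as follows. Section~\ref{sec:definitions} fixes the notation. Section~\ref{sec:main} contains the statements, and Section~\ref{sec:proofs} their proofs.

\section{Definitions}\label{sec:definitions}

Fix integers $d\geq 2$ and $D\geq 1$, and constants $0<b<1/(d+1)$ and $0<\gamma<1$. Put $m=d-1$. For $\bb{p}=(p_1,\dots,p_d)$ and $\bb{k}\in\N_0^d$, write $p_{d+1}=q=1-\sum_{i\leq d}p_i$, $k_{d+1}=n$ and $k_+=\sum_{i\leq d+1}k_i$. The MIH and NM probability mass functions are
\begin{equation}\label{eq:pmf}
P_{N,n,\bb{p}}(\bb{k})=\frac{n}{k_+}\binom{N}{k_+}^{-1}\prod_{i=1}^{d+1}\binom{Np_i}{k_i},
\qquad
P_{\infty,n,\bb{p}}(\bb{k})=\frac{n}{k_+}\,k_+!\prod_{i=1}^{d+1}\frac{p_i^{k_i}}{k_i!}.
\end{equation}
Let $\varepsilon=\varepsilon_n\in(0,b]$ and $N=N_n\in\N\cup\{\infty\}$ be any sequences such that $n\leq\gamma N\varepsilon$. Set
\[
\Omega_n=\{\bb{p}:\min(p_1,\dots,p_d)\geq b,\ q\geq\varepsilon\},\qquad \Theta_n=\Omega_n\cap N^{-1}\N^d,
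\]
with $\Theta_n=\Omega_n$ if $N=\infty$. The sampling fraction $f=n/(Nq)$ is at most $\gamma$ on $\Omega_n$. Let $\cP_n$ be the experiment in which $\bb{K}\sim P_{N,n,\bb{p}}$ is observed, with $\bb{p}\in\Theta_n$. The setting of \cite{Ouimet} corresponds to $\varepsilon=b$ and $\gamma=1/2$.

Total variation is normalized as $\|\PP-\QQ\|=\sup_A|\PP(A)-\QQ(A)|$. For experiments $\cE=\{\PP_\theta\}$ and $\cF=\{\QQ_\theta\}$, the deficiency and the Le Cam distance are
\[
\delta(\cE,\cF)=\inf_{\mathsf{M}}\sup_\theta\|\mathsf{M}\PP_\theta-\QQ_\theta\|,\qquad
\Delta(\cE,\cF)=\max\{\delta(\cE,\cF),\delta(\cF,\cE)\},
\]
where $\mathsf{M}$ ranges over Markov kernels. Any map $\mu$ from the parameter set to $\R^D$ defines a Gaussian shift $\cG(\mu)=\{\mathrm{Normal}_D(\mu(\theta),I_D)\}$. The quantity under study is
\[
\Delta_n(D)=\inf_{\mu:\Theta_n\to\R^D}\Delta\{\cP_n,\cG(\mu)\}.
\]

It is convenient to use the coordinates $t=\frac12\log(1/q)$ and $x_i=p_i/(1-q)$, with $x=(x_1,\dots,x_m)$ and $x_d=1-\sum_{i\leq m}x_i$. Put $T=\frac12\log(1/\varepsilon)$. In these coordinates, $\Omega_n$ is given by $0<t\leq T$ and $x_i\geq b/(1-e^{-2t})$ for $i\leq d$, so it is a compact convex subset of $[0,T]\times[0,1]^m$. It carries the Riemannian metric
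\begin{equation}\label{eq:metric}
g=\frac{1}{1-f}\left\{\frac{4\,\rd t^2}{1-q}+\frac{1-q}{q}\sum_{i=1}^d\frac{\rd x_i^2}{x_i}\right\}.
\end{equation}
A metric on a compact convex subset of $[0,\infty)\times[0,1]^m$ is \emph{of hyperbolic type} if its matrix in the coframe $(\rd t,e^t\rd x_1,\dots,e^t\rd x_m)$ is bounded, has a bounded inverse, and has bounded partial derivatives of each order. The metric \eqref{eq:metric} is of this type, with bounds that do not depend on $n$. The length distance within the set is denoted by $\dist_g$.

A sequence of experiments $\cE_n=\{\PP_{\theta}\}$, indexed by totally bounded metric spaces $(\Theta_n,\rho_n)$, is \emph{locally Gaussian} if the following two conditions hold.
\begin{itemize}
\item[(G1)] For every sequence of balls $B_n$ of fixed radius, there are maps $h_n:B_n\to\R^d$ such that $|h_n(\theta)-h_n(\theta')|-\rho_n(\theta,\theta')\to0$ uniformly and $\Delta\{\cE_n|_{B_n},\cG(h_n)\}\to0$.
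\item[(G2)] There are estimators $\hat\theta\in\Theta_n$ with $\lim_{L\to\infty}\limsup_n\sup_\theta\PP_\theta\{\rho_n(\hat\theta,\theta)>L\}=0$.
\end{itemize}

Throughout, $u\lesssim v$ and $u=\OO(v)$ mean that $|u|\leq Cv$, where $C$ depends only on quantities that have been fixed, and $u\asymp v$ means $u\lesssim v\lesssim u$. The metric induced by a map $F$ into Euclidean space is written $|\rd F|^2$.

\section{Results}\label{sec:main}

The first result is a normal approximation that is uniform in $N$ and in the failure proportion, however small.

\begin{proposition}[Local approximation]\label{prop:local}
Let $\widetilde{\PP}_{\bb{p}}$ be the law of $\bb{K}$ plus an independent uniform vector on $(-1/2,1/2)^d$, and let $\Sigma_{\bb{p}}=\diag(\bb{p}/q)+(\bb{p}/q)(\bb{p}/q)^\top$. As $n\to\infty$,
\begin{equation}\label{eq:LLT}
\sup_{\bb{p}\in\Theta_n}\big\|\widetilde{\PP}_{\bb{p}}-\mathrm{Normal}_d\{n\bb{p}/q,\ n(1-f)\Sigma_{\bb{p}}\}\big\|\to0.
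\end{equation}
Moreover, $\cP_n$ is locally Gaussian for $\rho_n=\sqrt n\,\dist_g$.
\end{proposition}

For locally Gaussian experiments, global equivalence with a Gaussian shift depends only on pairwise distances. Put $G(r)=2\Phi(r/2)-1$, where $\Phi$ is the standard normal distribution function.

\begin{proposition}[Metric criterion]\label{prop:criterion}
Let $\cE_n$ be locally Gaussian. Then, uniformly in $\theta$ and $\theta'$,
\begin{equation}\label{eq:pairs}
\|\PP_\theta-\PP_{\theta'}\|=G\{\rho_n(\theta,\theta')\}+o(1).
\end{equation}
For maps $\mu_n:\Theta_n\to\R^D$, one has $\Delta\{\cE_n,\cG(\mu_n)\}\to0$ if and only if, for every $L>0$,
\begin{equation}\label{eq:criterion}
\sup_{\theta,\theta'}\big|\min\{L,|\mu_n(\theta)-\mu_n(\theta')|\}-\min\{L,\rho_n(\theta,\theta')\}\big|\to0.
\end{equation}
\end{proposition}

The next proposition supplies maps that satisfy this criterion.

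\begin{proposition}[Embeddings of optimal thickness]\label{prop:thick}
Let $D>d$ and $T\geq0$, let $g$ be a metric of hyperbolic type on a compact convex set $\Omega\subset[0,T]\times[0,1]^m$, and put
\[
\tau=\{(1+T)^De^{-mT}\}^{1/(D-d)}.
\]
For every $\eta\in(0,1)$, there is a map $F:\Omega\to\R^D$ such that, for all $\theta,\theta'\in\Omega$,
\begin{equation}\label{eq:thick}
(1-\eta)\min\{\dist_g(\theta,\theta'),\kappa\tau\}\leq|F(\theta)-F(\theta')|\leq(1+\eta)\dist_g(\theta,\theta').
\end{equation}
Here $\kappa>0$ depends only on $\eta$, $d$, $D$ and the bounds on $g$. If $\Omega\subset[T-1,T]\times[0,1]^m$, the same holds with $\tau=1$.
\end{proposition}

The order of $\tau$ is best possible. Indeed, $[0,T]\times[0,1]^m$ has volume of order $e^{mT}$ and diameter of order $T$ for large $T$, so packing its image in a Euclidean ball forces $e^{mT}\tau^{-d}\lesssim(T/\tau)^D$. The main result now follows from the three propositions and a packing argument.

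\begin{theorem}[Distance to the best Gaussian shift]\label{thm:main}
Let $\Lambda_n(D)=n^{D-d}\,\varepsilon_n^{\,d-1}\{\log(1/\varepsilon_n)\}^{2D}$. The following statements hold, also along subsequences.
\begin{itemize}
\item[(a)] $\Delta_n(D)\to0$ if and only if $\Lambda_n(D)\to\infty$.
\item[(b)] If $\Lambda_n(D)\to0$, then $\liminf\Delta_n(D)\geq1/2$.
\item[(c)] If $D>d$, then $\limsup\Delta_n(D)\leq1/2$.
\end{itemize}
\end{theorem}

The condition does not involve $N$, so it is the same for the MIH and NM experiments. Substituting a power of $n$ for $\varepsilon_n$ gives the corollary below.

\begin{corollary}\label{cor:power}
Let $\varepsilon_n=bn^{-\beta}$ with $\beta\geq0$. Then $\cP_n$ is asymptotically equivalent to a Gaussian shift with $D$ coordinates if and only if
\[
D\geq d+\max\{1,\lceil(d-1)\beta\rceil\}.
\]
If $d<D<d+(d-1)\beta$, then $\Delta_n(D)\to1/2$. If instead $\varepsilon_n$ decreases faster than every power of $n$, then $\Delta_n(D)\to1/2$ for every $D>d$.
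\end{corollary}

\begin{remark}\label{rem:source}
The sequence $\Lambda_n(d)$ is bounded, so $\liminf\Delta_n(d)>0$. Hence the bound $C_b\,d/\sqrt n$ stated in \cite[Corollary~1]{Ouimet}, for the shift with $\mu(\bb{p})=2\sqrt{n\bb{p}/q}$, fails for $d\geq2$ and $b<1/(d+1)$. No other choice of $d$ means repairs it. The step at fault is the replacement of $\Sigma_{\bb{p}}$ by $\diag(\bb{p}/q)$, which changes the Fisher information. Note also that the rank-one term of $\Sigma_{\bb{p}}$ is printed with a minus sign in \cite{Ouimet}.
\end{remark}

\begin{remark}
Consider any sequence of experiments on a fixed compact convex subset of $\R^d$ that is locally Gaussian for $\sqrt n$ times the distance of a fixed Riemannian metric. The Nash--Kuiper theorem gives a $C^1$ isometric embedding $F$ in $\R^{d+1}$, and $\mu_n=\sqrt n\,F$ satisfies \eqref{eq:criterion}. Thus $d+1$ coordinates always suffice in the compact case. The larger numbers in Corollary~\ref{cor:power} come from the growth of the parameter space as failures become rare.
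\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:local}]
One has $\Sigma_{\bb{p}}^{-1}=q\{\diag(1/\bb{p})-\bb{1}\bb{1}^\top\}$ and $\det\Sigma_{\bb{p}}=q^{-d-1}p_1\cdots p_d$. For $\bb{z}\in\R^d$, put $z_{d+1}=0$ and $z_+=\sum_iz_i$. Then
\begin{equation}\label{eq:norm}
|\bb{z}|_{\bb{p}}^2:=\bb{z}^\top\Sigma_{\bb{p}}^{-1}\bb{z}=q\sum_{i=1}^{d+1}\frac{(z_i-z_+p_i)^2}{p_i}.
\end{equation}
Fix $L$, and consider integer points $\bb{k}=n\bb{p}/q+\bb{z}$ with $|\bb{z}|_{\bb{p}}\leq L\sqrt n$. The last term of \eqref{eq:norm} gives $qk_+=n+qz_+=n+\OO(\sqrt n)$. Hence $f_+=k_+/N$ satisfies $f_+=f+o(1)$. By \eqref{eq:pmf},
\[
P_{N,n,\bb{p}}(\bb{k})=\frac{n}{k_+}\,\frac{\prod_{i=1}^{d+1}\PP\{\mathrm{Binomial}(Np_i,f_+)=k_i\}}{\PP\{\mathrm{Binomial}(N,f_+)=k_+\}}.
\]
For $N=\infty$, the same identity holds with Poisson variables of means $k_+p_i$ and $k_+$. The variances $v_i=k_+p_i(1-f_+)$ satisfy $v_i\gtrsim n$. Also $k_i-k_+p_i=z_i-z_+p_i$, so
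\[
\sum_{i=1}^{d+1}\frac{(k_i-k_+p_i)^2}{v_i}=\frac{|\bb{z}|_{\bb{p}}^2}{n(1-f)}+o(1).
\]
The de Moivre--Laplace local theorem holds uniformly when the variance diverges and the standardized deviation is bounded. Applied to each factor, it yields
\[
P_{N,n,\bb{p}}(\bb{k})=\frac{1+o(1)}{\{2\pi n(1-f)\}^{d/2}(\det\Sigma_{\bb{p}})^{1/2}}\exp\left\{-\frac{|\bb{z}|_{\bb{p}}^2}{2n(1-f)}\right\}.
\]
Jittering changes $|\bb{z}|_{\bb{p}}$ by $\OO(1)$, because $\Sigma_{\bb{p}}^{-1}\leq I_d/b$. The ratio of the two densities in \eqref{eq:LLT} therefore tends to one uniformly on ellipsoids whose normal probability is arbitrarily close to one. This proves \eqref{eq:LLT}.

Write $r=e^{2t}-1$, so that $p_i/q=rx_i$. For a base point $\bb{p}_*$, \eqref{eq:norm} gives
\begin{equation}\label{eq:finite}
\left|\frac{\bb{p}}{q}-\frac{\bb{p}_*}{q_*}\right|_{\bb{p}_*}^2=\frac{\{e^{2(t-t_*)}-1\}^2}{1-q_*}+\frac{q_*r^2}{1-q_*}\sum_{i=1}^d\frac{(x_i-x_{*i})^2}{x_{*i}}.
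\end{equation}
In particular, $g=|\rd(\bb{p}/q)|_{\bb{p}}^2/(1-f)$. Consider a $\rho_n$-ball of fixed radius about $\bb{p}_*\in\Omega_n$. On this ball, $|t-t_*|+e^{t_*}|x-x_*|=\OO(n^{-1/2})$. So \eqref{eq:finite} is $\OO(1/n)$, and $p_i/q=\{1+o(1)\}p_{*i}/q_*$. Since $|\bb{p}_*/q_*|_{\bb{p}_*}\leq1$ and $\diag(\bb{p}_*/q_*)\leq\Sigma_{\bb{p}_*}$, it follows that $\Sigma_{\bb{p}_*}^{-1/2}\Sigma_{\bb{p}}\Sigma_{\bb{p}_*}^{-1/2}\to I_d$. Also $f-f_*\to0$.

Put $h_n(\bb{p})=\{n/(1-f_*)\}^{1/2}\Sigma_{\bb{p}_*}^{-1/2}\bb{p}/q$. Jittering is undone by rounding, so \eqref{eq:LLT} shows that the restriction of $\cP_n$ to the ball is within $o(1)$ of $\cG(h_n)$. Moreover, uniformly in $\bb{p}_*$,
\begin{equation}\label{eq:chart}
|\rd h_n|^2=\{1+o(1)\}\,ng\quad\text{on every $\rho_n$-ball of fixed radius about $\bb{p}_*$.}
\end{equation}
The map $h_n$ is projective, so it is injective and $h_n(\Omega_n)$ is convex. Comparing shortest paths with straight segments in $h_n(\Omega_n)$ gives (G1).

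For (G2), let $\hat{\bb{p}}$ minimize $|\bb{K}/n-\bb{p}'/q'|_{\bb{p}'}$ over $\bb{p}'\in\Theta_n$. By \eqref{eq:LLT}, this quantity is $\OO_{\PP}(n^{-1/2})$ at the true parameter, uniformly, and hence also at $\hat{\bb{p}}$. Let $(\bar t,\bar x)$ be the coordinates of $\bb{K}/K_+$. By \eqref{eq:finite}, both $\bb{p}$ and $\hat{\bb{p}}$ satisfy $|t-\bar t|+e^t|x-\bar x|=\OO_{\PP}(n^{-1/2})$. As $\Omega_n$ is convex in $(t,x)$, one gets $\rho_n(\hat{\bb{p}},\bb{p})=\OO_{\PP}(1)$ uniformly.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:criterion}]
Markov kernels contract total variation. Hence, for any two experiments,
\begin{equation}\label{eq:two.point}
\big|\,\|\PP_\theta-\PP_{\theta'}\|-\|\QQ_\theta-\QQ_{\theta'}\|\,\big|\leq2\Delta(\cE,\cF).
\end{equation}
In $\cG(\mu)$, the distance between two laws is $G\{|\mu(\theta)-\mu(\theta')|\}$. Thus (G1) gives \eqref{eq:pairs} for pairs with $\rho_n\leq L$. For the other pairs, the event $\{\rho_n(\hat\theta,\theta)\leq L/2\}$ and (G2) show that both sides of \eqref{eq:pairs} are close to one when $L$ is large. This proves \eqref{eq:pairs}. The necessity of \eqref{eq:criterion} follows from \eqref{eq:pairs} and \eqref{eq:two.point}, since $G$ is a homeomorphism from $[0,\infty]$ to $[0,1]$.

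Now assume \eqref{eq:criterion}. In $\cG(\mu_n)$, the least squares estimator over a finite $1$-net of $\Theta_n$ satisfies $|\mu_n(\hat\theta)-\mu_n(\theta)|\leq2|\bb{Z}|+2$ for large $n$, where $\bb{Z}$ is the noise. So $\cG(\mu_n)$ satisfies (G2).

On a ball of fixed radius, regard $h_n$ and $\mu_n$ as maps into $\R^{d+D}$ that vanish at the center. This does not change the experiments. On an $\eta$-net of bounded cardinality, the Gram matrices of the two maps differ by $o(1)$. By compactness, there are orthogonal matrices $O_n$ with $O_nh_n-\mu_n\to0$ on the net, so $|O_nh_n-\mu_n|\leq2\eta+o(1)$ on the ball. Since $\eta$ is arbitrary, the restrictions of $\cE_n$ and $\cG(\mu_n)$ to balls of fixed radius are at distance $o(1)$, uniformly in the center.

It remains to glue the local kernels, following Le Cam \cite{LeCam86}. Let $\{\theta_j\}$ be a maximal $L$-separated set, and put $v_j=\{2-\rho_n(\cdot,\theta_j)/L\}_+$ and $u_j=v_j/\sum_lv_l$. One has $\sum_lv_l\geq1$. By (G1), for large $n$, the number of nonzero terms at any point is bounded by a constant depending only on $d$. Hence $\sum_j|u_j(\theta)-u_j(\theta')|\leq C\rho_n(\theta,\theta')/L$, with $C=C(d)$. Let $\{\PP_\theta\}$ and $\{\QQ_\theta\}$ be the two experiments, in either order. Choose a kernel $\mathsf{M}_j$ with error $o(1)$ on the ball of radius $2L$ about $\theta_j$, and set $\mathsf{M}=\sum_ju_j(\hat\theta)\mathsf{M}_j$. Comparing $\mathsf{M}$ with $\sum_ju_j(\theta)\mathsf{M}_j$ gives
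\[
\|\mathsf{M}\PP_\theta-\QQ_\theta\|\leq\EE_\theta\min\{2,C\rho_n(\hat\theta,\theta)/L\}+o(1).
\]
Let $n\to\infty$ and then $L\to\infty$, and use (G2).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:thick}]
Put $c=D-d$. Steps 1--4 embed a $\tau$-thickening of the region in $\R^D$ with bounded distortion, and Step 5 removes the distortion. After translating $t$ by one, one may assume that $\Omega\subset[1,R-1]\times[0,1]^m$, where $R=T+\OO(1)$ is an integer exceeding a large constant. One may also redefine $\tau$ by $\tau^c=R^De^{-mR}$. Then $\tau$ is smaller than each of the negative powers of $R$ that occur below. No constant depends on $R$.

A positive function $w$ is called \emph{tame} if $|w^{(k)}|\leq C_kw$ for all $k$. Sums, products and quotients of tame functions are tame. In particular, so is $w\wedge w':=ww'/(w+w')$, which is comparable to $\min(w,w')$. A dot denotes the derivative in $t$.

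Given tame functions $w_1,\dots,w_m$ and $\sigma_1,\dots,\sigma_c$ with $\sigma_j\gtrsim\tau$, the associated \emph{box} is
\[
\{(t,x,y)\in\R\times\R^m\times\R^c:\ 0\leq t\leq R,\ |x_i|\leq C,\ |y_j|\leq\sigma_j(t)\},
\]
with the metric $\rd t^2+\sum_iw_i(t)^2\rd x_i^2+|\rd y|^2$. The constant $C\geq2$ may increase from one box to the next. The \emph{chart} at a point with first coordinate $t_*$ is
\[
(t,w_1(t_*)x_1,\dots,w_m(t_*)x_m,y)/\tau .
\]
On $\R^D$, the chart is division by $\tau$. A smooth map from a box to a box, or to $\R^D$, is \emph{admissible} if it is injective and the following holds at every point: in the charts at that point and at its image, the derivatives of each order $k\geq1$ are bounded by $C_k$, and the inverse of the differential is bounded by $C$. Compositions of boundedly many admissible maps are admissible. By rescaling $y$, one may always replace $w_i$ by a tame $w_i'\asymp w_i$, and $\sigma_j$ by a tame $\sigma_j'\gtrsim\sigma_j$.

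The aim of Steps 1--4 is an admissible map into $\R^D$ from the box $\mathbb{X}_0$ with $w_i=e^t$ and $\sigma_j=\tau$.

\medskip\noindent\emph{Step 1: Meanders.}
Identify $\R^2$ with $\mathbb{C}$. Fix a smooth odd nondecreasing function $\psi$ that equals $\pi/2$ on $[1,\infty)$, and put $r=\int_0^1\cos\psi>0$. Let $U_0$ be the curve with tangent $e^{\ii\psi(u)}$ such that $U_0(u)=(\pm r,|u|)$ for $\pm u\geq1$. For a small constant $\delta_0\in(0,r/2)$, the U-turn
\[
U(u,v)=U_0(u)+\delta_0v\,\ii e^{\ii\psi(u)}
\]
embeds $\R\times[-1,1]$, with bounded derivatives and bounded inverse differential. Its components satisfy $|U^1|\leq r+\delta_0|v|$, and $U^2<2$ for $|u|\leq1$. Moreover, $U=(\pm(r-\delta_0v),|u|)$ for $\pm u\geq1$.

Given $A>0$ and numbers $B_k\in(0,A/4]$, $k\in\Z$, define $X_0=0$ and $X_{k+1}-X_k=r(B_k+B_{k+1})$. For $|s-k|\leq1/2$, set
\begin{equation}\label{eq:meander}
M(s,y)=\begin{cases}(X_k+B_kU^1,\ B_kU^2),&k\text{ even},\\ (X_k+B_kU^1,\ A-B_kU^2),&k\text{ odd},\end{cases}
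\end{equation}
where $U$ is evaluated at $u=A(s-k)/B_k$ and $v=(-1)^ky/B_k$. The formulas for $k$ and $k+1$ agree when $|s-k-1/2|\leq1/4$, so $M$ is smooth. It is injective on the set
\begin{equation}\label{eq:domain}
\{(s,y):|y|\leq B_k\text{ for all $k$ with }|s-k|\leq2\}.
\end{equation}
Indeed, each piece is embedded. The even pieces lie below height $A/2$ and the odd pieces above it, and this height is attained only at the joints. The abscissae of piece $k$ are within $rB_k+\delta_0\min(B_{k-1},B_{k+1})$ of $X_k$. Since $\delta_0<r$, distinct pieces of equal parity are disjoint.

A periodic version that starts from a flat strip is also needed. For $a>2$, let $\vartheta_a(u)=(-1)^k\psi(u-ka)$ when $|u-ka|\leq a/2$. Let $\chi$ be smooth, zero on $(0,3]$, strictly increasing on $[3,4]$, and one on $[4,\infty)$. Define
\[
V_a(u,v)=\int_0^ue^{\ii\chi(a)\vartheta_a(u')}\rd u'+\delta_0v\,\ii e^{\ii\chi(a)\vartheta_a(u)},
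\]
which is read as $(u,\delta_0v)$ for $a\leq3$. For $a\geq4$, this is a translate of $M(u/a,v)$ with $A=a$ and $B_k=1$. One has
\[
V_a(u+2a,v)=V_a(u,v)+(2P(a),0),
\]
where $P$ is smooth and positive, $P(a)=a$ for $a\leq3$, and $P(a)=2r$ for $a\geq4$. For $a<4$, the curve $V_a(\cdot,0)$ is a graph. The curves with $a\in[3,4]$ thus form a compact family of embedded periodic curves. So, if $\delta_0$ is small, every $V_a$ embeds $\R\times[-1,1]$ with uniformly bounded inverse differential. On $|u|\leq2a$, all derivatives of positive order in $(a,u,v)$ are bounded, and $|V_a^1|\lesssim1$, $|V_a^2|\lesssim1+a$.

\medskip\noindent\emph{Step 2: Folding $x_i$ into $y_j$.}
Write $w=w_i$ and $\sigma=\sigma_j$. Let $0<\ell\leq1$ be a number such that
\begin{equation}\label{eq:fold.condition}
\ell w\lesssim R\qquad\text{and}\qquad\ell w\left(|\dot w|/w+|\dot\sigma|/\sigma\right)\lesssim1.
\end{equation}
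By tameness, this holds whenever $\ell w\lesssim1$. The claim is that the box maps admissibly to the box obtained by the substitution
\begin{equation}\label{eq:fold}
(w,\sigma)\longmapsto\big(w\wedge(\sigma/\ell),\ \sigma+\ell w\big).
\end{equation}

Put $a=\ell w/\sigma$, $u=ax_i/\ell$ and $v=y_j/\sigma$. Keep the other coordinates, and set
\[
x_i'=\ell\,V_a^1(u,v)/P(a),\qquad y_j'=\sigma V_a^2(u,v).
\]
This map preserves $t$ and is injective for each $t$. It commutes with translation of $x_i$ by $2\ell$, so it suffices to consider $|x_i|\leq\ell$. One has $|x_i'-x_i|\lesssim\ell$ and $|y_j'|\lesssim\sigma+\ell w$.

Where $a<3$, the map is $(x_i,\delta_0y_j)$ and the new weight is comparable to $w$. Where $a\geq3$, the new weight is comparable to $\sigma/\ell$. In that region, in the source chart, all derivatives of positive order of $a$, $u$ and $v$ are $\OO(\tau/\sigma)$, and those of $\sigma$ are $\OO(\tau/a)$. For first derivatives this follows from the second part of \eqref{eq:fold.condition}. For higher derivatives it follows from tameness and $\tau\ell w\lesssim\tau R\leq1$. Since $\tau/\sigma\lesssim1$, the chain rule shows that the derivatives of positive order of $V_a^1/P(a)$ and $V_a^2$ are $\OO(\tau/\sigma)$. As $|V_a^2|\lesssim a$, those of $y_j'$ are $\OO(\tau)$. These are the required upper bounds. Finally, the differential in the charts is block triangular, and its $(x_i,y_j)$-block is the differential of $V_a$ with one row multiplied by a factor $\asymp1$. Its inverse is thus bounded, which proves the claim.

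\medskip\noindent\emph{Step 3: A sequence of folds.}
Introduce the tame functions
\[
\phi(t)=\left(\frac{1+t}{1+R}\right)^D,\qquad\zeta(t)=\frac1R+e^{t-R}.
\]
They satisfy $R\dot\phi\leq D$, $R^D\phi\lesssim e^t$ and $\phi\zeta\gtrsim R^{-D-1}$, and $\phi\asymp1$ on $[R/2,R]$. For numbers $W_i$ and $S_j$, let $\mathbb{Y}(W,S)$ be the box with
\[
w_i=e^t\wedge(W_i\phi),\qquad\sigma_1=S_1\phi\zeta,\qquad\sigma_j=S_j\phi\quad(j\geq2).
\]

Put $Q=R^{D+1}$. Starting from $\mathbb{X}_0$, fold $x_1$ into $y_j$ with $\ell=\tau Q^je^{-R}$, successively for $j=1,\dots,c$. Before the $j$-th fold, $w_1\asymp\min(e^t,e^RQ^{1-j})$, so $\ell w_1\lesssim\tau Q\leq1$. After it,
\[
w_1\asymp\min(e^t,e^RQ^{-j}),\qquad\sigma_j\asymp\tau+\tau Q\min(1,Q^{j-1}e^{t-R}).
\]
By considering $t\leq R/2$ and $t\geq R/2$ separately, one sees that the resulting box maps admissibly to $\mathbb{Y}(W,S)$ with
\begin{equation}\label{eq:initial}
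W_1=e^RQ^{-c},\qquad W_i=e^R\quad(i\geq2),\qquad S_j=\tau Q\quad(j\geq1).
\end{equation}
Note that $\prod_iW_i\prod_jS_j=e^{mR}\tau^c=R^D$.

Next, let $1\leq\lambda\leq W_i$. The move $(W_i,S_j)\mapsto(W_i/\lambda,\lambda S_j)$ is realized by an admissible map in each of the following cases.
\begin{itemize}
\item[(i)] $j\geq2$ and $\lambda S_j\leq1$. Apply \eqref{eq:fold} with $\ell=\lambda S_j/W_i$. Here $\ell w_i\leq\lambda S_j\phi\leq1$.
\item[(ii)] $j\geq2$, $S_j=1$, $\lambda=R$ and $W_i\leq R^D$. First replace $w_i$ by the comparable function $W_i\phi$, and then use the same $\ell$. Condition \eqref{eq:fold.condition} holds because $\ell w_i=R\phi$ and $R\dot\phi\leq D$.
\item[(iii)] $j=1$, $\lambda\geq R$ and $\lambda S_1\leq1$. Put $\lambda'=\lambda/R$. A first fold with $\ell=\lambda'S_1/W_i$ leads, after enlarging $\sigma_1$, to the pair
\[
w_i=e^t\wedge(W_i\phi\zeta/\lambda'),\qquad\sigma_1=\lambda'S_1\phi .
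\]
Fold again with $\ell=\lambda\lambda'S_1/W_i$. Since $\zeta\geq1/R$, this leads to $w_i\asymp e^t\wedge(W_i\phi/\lambda)$ and $\sigma_1\lesssim\lambda S_1\phi\zeta$. In both folds, $\ell\leq1$ and $\ell w_i\lesssim1$.
\end{itemize}

Let $W_1^*=R^{c+2}$ and $W_i^*=R$ for $i\geq2$, so that $\prod_iW_i^*=R^D$. With $W_i$ as in \eqref{eq:initial}, put $\lambda_i=(W_i/W_i^*)^{1/c}$. Then $\lambda_i\geq R$ and $\prod_i\lambda_i=1/(\tau Q)$. Apply (i) or (iii) with $\lambda=\lambda_i$ once for each pair $(i,j)$. This gives $W_i=W_i^*$ and $S_j=1$. Then apply (ii) with $i=1$ for $j=2,\dots,c$. Altogether, $\mathbb{X}_0$ maps admissibly to the box $\mathbb{X}_1$ with
\[
w_1=R^3\phi,\qquad\sigma_1=\phi\zeta,\qquad w_i=\sigma_j=R\phi\quad(i,j\geq2).
\]

\medskip\noindent\emph{Step 4: A staggered fold.}
Folding $x_1$ once more produces about $R^2$ layers of length $R$. Each has thickness about one near $t=R$, and about $1/R$ or less over most of its extent. To fit them in a stack of width $\OO(R)$, successive layers are displaced in the $t$ direction, so that their thick ends lie at different levels.

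Let $H_k=\dist(k,2R\Z)$. Let $H$ be the convolution of $\dist(\cdot,2R\Z)$ with a fixed smooth probability density supported in $[-1,1]$. Put
\[
s=R^2x_1,\qquad z=t+\phi(t)H(s)\in[0,2R].
\]
Then $1\leq\partial_tz\leq1+D$ and $1+t\leq1+z\leq2(1+t)$, so $\phi(z)\asymp\phi(t)$. Define $A(z)=R\phi(z)$ and
\[
B_k(z)=\phi(z)\left\{\frac1R+\frac{1}{1+(z-R-H_k)^2}\right\},\qquad k\notin2R\Z .
\]
Each value of $H_k$ occurs at most twice in a period, so $\sum_{k=1}^{2R-1}B_k\leq11\phi(z)$. For $k\in2R\Z$, set $B_k=13\phi(z)-\sum_{l=1}^{2R-1}B_l$, which lies in $[2\phi(z),13\phi(z)]$. All the $B_k$ are tame, and they satisfy $\tau\lesssim B_k\lesssim1$ and $B_k\leq A/4$. Let $M_z$ be the corresponding map \eqref{eq:meander}.

If $|s-k|\leq2$, then $|z-R-H_k|\leq(1+D)(R-t)+3$, and therefore $\sigma_1(t)\lesssim B_k(z)$. After rescaling $y_1$ by a constant, $(s,y_1)$ belongs to the set \eqref{eq:domain}. Consider the map
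\begin{equation}\label{eq:last}
(t,x,y)\longmapsto\big(z,\ M_z(s,y_1),\ R\phi(t)x_2,\dots,R\phi(t)x_m,\ y_2,\dots,y_c\big)\in\R^D .
\end{equation}
It is injective: its first three coordinates determine $s$ and $y_1$, then $t$, and the rest is then determined.

To check the derivatives, let $A_*$ be the value of $A$ at the point considered. Since $A_*\asymp w_1/R^2$, $\tau\leq A_*$ and $|\partial_s^kz|\lesssim\phi(t)\lesssim A_*$ for $k\geq1$, the change from the first three relevant chart coordinates $(t,w_1(t_*)x_1,y_1)/\tau$ to $(z,A_*s,y_1)/\tau$ has bounded derivatives and bounded inverse differential. By construction, $X_{k+2R}-X_k=26r\phi(z)$. For the indices that occur, $|k|\lesssim R^2$, the function $X_k$ is therefore a multiple $\OO(R)$ of $\phi(z)$ plus a partial sum over one period. By tameness and $\sum_{k=0}^{2R-1}B_k\lesssim1$, all its derivatives of positive order are bounded. The same holds for $A$ and $B_k$.

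Where $|u|>1$ in \eqref{eq:meander}, the first component of $M_z$ is $X_k\pm rB_k\pm\delta_0y_1$, and the second is $A|s-k|$ or $A-A|s-k|$. The required bounds follow directly. Where $|u|<2$, the derivatives of positive order of $u$ and $v$ in the new coordinates are $\OO(\tau/B_k)$, so those of $B_kU/\tau$ are bounded. In both cases, the differential of $M_z$ with respect to $(A_*s,y_1)$ is that of $U$, up to signs. The coordinates $R\phi(t)x_i$ satisfy the bounds because $R\dot\phi\leq D$ and $|x_i|\leq C$. The full differential is block triangular, so its inverse is bounded. Thus \eqref{eq:last} is admissible, and composition gives an admissible map $\Psi:\mathbb{X}_0\to\R^D$.

Let $F_0(\theta)=\Psi(\theta,0)$ for $\theta\in\Omega$. Then $|\rd F_0|^2\asymp g$, and
\begin{equation}\label{eq:separation}
|F_0(\theta)-F_0(\theta')|\gtrsim\min\{\tau,\dist_g(\theta,\theta')\}.
\end{equation}
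Indeed, $\Psi$ is a local diffeomorphism with bounded inverse differential, and $(\theta,0)$ is at distance at least $\tau$ from the boundary of $\mathbb{X}_0$. If the segment from $F_0(\theta)$ to $F_0(\theta')$ is shorter than a small multiple of $\tau$, it therefore lifts to a path of comparable length starting at $(\theta,0)$. By injectivity, this path ends at $(\theta',0)$. Since $\Omega$ is convex, its length is at least a constant times $\dist_g(\theta,\theta')$.

If $\Omega\subset[T-1,T]\times[0,1]^m$, the linear map $F_0(t,x)=(t,e^Tx,0)$ has the same properties with $\tau=1$.

\medskip\noindent\emph{Step 5: Corrugation.}
Take $\tau$ as the unit of length in both $\Omega$ and $\R^D$, and work in the charts $(t,e^{t_*}x)/\tau$. Multiply $F_0$ by a small constant, so that $g\lesssim|\rd F_0|^2\leq g/2$. Cover $\Omega$ by unit cubes of these charts, each meeting boundedly many others, in such a way that the half-size cubes still cover $\Omega$.

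Near any positive definite matrix, every symmetric matrix is a combination of finitely many fixed rank-one forms, with positive coefficients that depend linearly on it \cite[Lemma~5.2]{CDS}. Using partitions of unity by squares, on a compact set of positive definite matrices and on $\Omega$, one obtains
\[
g-|\rd F_0|^2=\sum_l\alpha_l^2\,\rd\varphi_l^2 .
\]
Here each $\alpha_l\geq0$ is supported in one cube and has bounded derivatives, and $\varphi_l$ is linear with unit gradient in the chart of that cube. The terms fall into boundedly many groups, with disjoint supports within each group. By splitting every term into a fixed number of equal parts, the $\alpha_l$ can be made smaller than any given constant.

By \cite[Lemma~4.4]{CDS}, there are $s_0>0$ and a smooth map $\Gamma:[0,s_0]\times\R\to\R^2$, periodic in its second variable, with $\Gamma(0,\cdot)=0$ and $|(1,0)+\partial_2\Gamma(s,\cdot)|^2=1+s^2$. Decrease $s_0$ so that $|\partial_2\Gamma|\leq1/2$.

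The groups are added one at a time. Suppose that the current map $F$ has bounded derivatives of positive order, satisfies \eqref{eq:separation}, and obeys $|\rd F_0|^2/2\leq|\rd F|^2\leq2g$. For a term $\alpha^2\rd\varphi^2$ of the next group, let $\xi$ be the tangent field along $F$ with $\langle\xi,\rd F\rangle=\rd\varphi$. The bounds on $|\rd F|^2$ give $|\xi|\asymp1$ with constants that do not depend on the stage, so one can ensure in advance that $\alpha|\xi|\leq s_0$. Let $\nu$ be a unit normal field with bounded derivatives on the intersection of the cube with $\Omega$. This set is convex, so $\nu$ can be obtained by parallel transport along rays. Define
\[
\widetilde F=F+\frac{1}{\lambda|\xi|}\left\{\Gamma^1(\alpha|\xi|,\lambda\varphi)\frac{\xi}{|\xi|}+\Gamma^2(\alpha|\xi|,\lambda\varphi)\,\nu\right\},
\]
simultaneously for all terms of the group. Differentiation gives, as $\lambda\to\infty$,
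\begin{gather*}
|\widetilde F-F|=\OO(1/\lambda),\qquad|\rd\widetilde F|^2=|\rd F|^2+\alpha^2\rd\varphi^2+\OO(1/\lambda),\\
|(\rd\widetilde F-\rd F)v|\leq\tfrac12|\rd F\,v|+\OO(|v|/\lambda).
\end{gather*}
If $\lambda$ is a large constant, then $\widetilde F$ again satisfies \eqref{eq:separation}. For points at distance at least $\lambda^{-1/2}$, this follows from the first estimate. For closer points, it follows by integrating the last estimate along the segment between them, on which $\rd F$ varies by $\OO(\lambda^{-1/2})$. The derivatives of $\widetilde F$ are bounded by constants that depend on $\lambda$ but not on $R$.

Choose the successive values of $\lambda$ so large that the total metric error is as small as desired. The final map $F$ has bounded second derivatives, satisfies \eqref{eq:separation}, and obeys $(1-\eta/2)^2g\leq|\rd F|^2\leq(1+\eta)^2g$, with constants that now depend on $\eta$. The upper bound in \eqref{eq:thick} follows by integration along paths. The lower bound follows from Taylor's formula when $\dist_g\leq\kappa_1\tau$, for a small $\kappa_1>0$, and from \eqref{eq:separation} otherwise.
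\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Three facts about $\Omega_n$ are used:
\begin{equation}\label{eq:geometry}
\vol_g(\Omega_n)\gtrsim e^{mT},\qquad\operatorname{diam}_g(\Omega_n)\lesssim T,\qquad\sup_{\bb{p}\in\Omega_n}\rho_n(\bb{p},\Theta_n)\to0.
\end{equation}
Since $b<1/(d+1)$, the set $\Omega_n$ contains the product of $[t_1,T]$ and a fixed cube, for a fixed $t_1<\frac12\log(1/b)$. This gives the first fact. Along the segment from $\bb{p}$ to $(b,\dots,b)$, one has $|\rd x|\lesssim|\rd q|=2e^{-2t}|\rd t|$, which gives the second. In the coordinates $\bb{p}$, the set $\Omega_n$ is a simplex with inradius bounded below, so each of its points is within $\OO(1/N)$ of $\Theta_n$. As $g\lesssim|\rd\bb{p}|^2/\varepsilon^2$ and $\sqrt n/(N\varepsilon)\leq n^{-1/2}$, the third fact follows. Note also that $\Lambda_n(D)^{1/2}\asymp n^{(D-d)/2}T^De^{-mT}$.

\medskip\noindent\emph{Sufficiency in (a).}
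If $\Lambda_n(D)\to\infty$, then $D>d$ and $\sqrt n\,\tau\to\infty$. Apply Proposition~\ref{prop:thick} with $\eta=\eta_n\to0$ so slowly that $\kappa\sqrt n\,\tau\to\infty$. Then $\mu_n=\sqrt n\,F$ satisfies \eqref{eq:criterion}, and Propositions~\ref{prop:local} and~\ref{prop:criterion} give $\Delta_n(D)\to0$.

\medskip\noindent\emph{Necessity in (a).}
Suppose that $\Delta\{\cP_n,\cG(\mu_n)\}\to0$. Compose $\mu_n$ with a measurable nearest-point projection from $\Omega_n$ onto a finite $o(1)$-dense subset of $\Theta_n$. This gives a measurable map, again denoted by $\mu_n$, that satisfies \eqref{eq:criterion} on $\Omega_n$. Cutting shortest paths into pieces of length at most one shows that
\[
|\mu_n(\bb{p})-\mu_n(\bb{p}')|\leq\{1+o(1)\}\{\rho_n(\bb{p},\bb{p}')+1\}.
\]
Fix $L$, and let $\omega_d$ be the volume of the unit ball of $\R^d$. By \eqref{eq:criterion}, the preimage of a Euclidean ball of radius $L$ has $\rho_n$-diameter at most $2L+o(1)$. By \eqref{eq:chart} and the isodiametric inequality, its volume for the metric $ng$ is at most $\{1+o(1)\}\omega_dL^d$.

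Let $B$ be a $g$-ball whose radius $r$ is bounded away from zero. The Euclidean balls of radius $L$ that meet $\mu_n(B)$ have their centers in a ball of radius $\{1+o(1)\}r\sqrt n$. Integrating the volume bound over these centers gives $n^{d/2}\vol_g(B)L^D\leq\{1+o(1)\}\omega_dL^d(r\sqrt n)^D$, that is,
\begin{equation}\label{eq:volume}
\vol_g(B)\leq\{1+o(1)\}\,\omega_d\,r^D(\sqrt n/L)^{D-d}.
\end{equation}
Take $B=\Omega_n$. By \eqref{eq:geometry}, $\liminf\Lambda_n(D)\geq L^{2(D-d)}/C$, where $C$ does not depend on $L$. If $D>d$, this proves $\Lambda_n(D)\to\infty$. If $D<d$, it is a contradiction, because $\Lambda_n(D)\to0$ in that case.

It remains to exclude $D=d$. Pass to a subsequence on which $n/N\to\varrho\in[0,\gamma b]$. On the fixed set $\{\min(p_1,\dots,p_d,q)\geq b\}$, the metric $g$ converges to $\rd s^2+w^2\sum_{i=1}^d(\rd\sqrt{x_i})^2$, where
\[
\rd s=\frac{-\rd q}{\sqrt{q(1-q)(q-\varrho)}},\qquad w=2\sqrt{\frac{1-q}{q-\varrho}},\qquad\frac{\rd w}{\rd s}=\frac{(1-\varrho)\sqrt q}{q-\varrho}.
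\]
This is a warped product over the unit sphere of dimension $m$. The last expression has a negative derivative in $q$ and equals one at $q=1$. Hence $w'>1$ and $w''>0$, with derivatives taken in $s$. The scalar curvature
\[
-2m\,\frac{w''}{w}-m(m-1)\,\frac{w'^2-1}{w^2}
\]
is therefore negative. Consequently, a ball of small fixed radius $r$ about an interior point has limiting volume strictly larger than $\omega_dr^d$. This contradicts \eqref{eq:volume}.

\medskip\noindent\emph{Part (b).}
Suppose that $\Delta\{\cP_n,\cG(\mu_n)\}\leq1/2-\eta$ along a subsequence, with $\eta\in(0,1/2)$ fixed. Choose $r$ and $L$ with $G(r)=\eta/2$ and $G(L)=1-\eta$. By \eqref{eq:pairs} and \eqref{eq:two.point}, for large $n$, if one of the numbers $\rho_n(\bb{p},\bb{p}')$ and $|\mu_n(\bb{p})-\mu_n(\bb{p}')|$ is at most $r$, then the other is at most $L$. By chaining and \eqref{eq:geometry}, the set $\mu_n(\Theta_n)$ has diameter $\OO(\sqrt n\,T)$. By \eqref{eq:chart} and \eqref{eq:geometry}, a maximal $2L$-separated subset of $\Theta_n$ has at least a constant times $n^{d/2}e^{mT}$ points. Their images are $r$-separated. Hence $n^{d/2}e^{mT}\lesssim(\sqrt n\,T)^D$, which contradicts $\Lambda_n(D)\to0$.

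\medskip\noindent\emph{Part (c).}
Let $J(\bb{p})=\lfloor t\rfloor$, and let $\cP_n'$ be the experiment in which $J(\bb{p})$ is revealed together with $\bb{K}$. Let $\rho_n'$ equal $\rho_n$ for points with the same value of $J$, and $\rho_n+n$ otherwise. Then $\cP_n'$ is locally Gaussian for $\rho_n'$. Indeed, (G1) is inherited from $\cP_n$, and (G2) follows by moving the estimator to an almost nearest parameter with the observed value of $J$.

Apply the last assertion of Proposition~\ref{prop:thick} to each slab $\Omega_n\cap\{j\leq t\leq j+1\}$, with $\eta_n\to0$ so slowly that $\kappa\sqrt n\to\infty$. Multiply the maps by $\sqrt n$, and translate their images so that they are at least $n$ apart. The length distance within a slab is at least that of $\Omega_n$, and by convexity the two agree up to a factor $1+o(1)$ when $\rho_n$ is bounded. The resulting map $\mu_n$ thus satisfies \eqref{eq:criterion} for $\rho_n'$, and $\Delta\{\cP_n',\cG(\mu_n)\}\to0$.

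Clearly $\delta(\cP_n',\cP_n)=0$. In the other direction, let $\hat t$ be the first coordinate of the estimator in (G2), and append to $\bb{K}$ the guess $\lfloor\hat t\pm1/4\rfloor$, with the sign chosen by a fair coin. With probability tending to one uniformly, $|\hat t-t|<1/4$. On this event, at least one of the two guesses equals $J(\bb{p})$. Hence $\delta(\cP_n,\cP_n')\leq1/2+o(1)$, and the triangle inequality gives (c).
\end{proof}

\end{document}
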